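# Decodable Information Grows Linearly Until It Meets the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The decodable information bottleneck (DIB) measures a representation by how well a family of decoders $\mathcal V$ can fit random labelings of it. It coincides with Shannon's information bottleneck (IB) when $\mathcal V$ is unrestricted. We ask what happens on the way there. For every family and every deterministic representation, we prove that the information decodable about Gaussian labelings grows at least linearly with the size of the decoder, up to logarithms, until it reaches the value for a Shannon-compressed representation that explains what $\mathcal V$ decodes. If a single constant-size enlargement of $\mathcal V$ adds only $r$ to the decodable information, then the representation, as seen by $\mathcal V$, has collapsed onto disjoint clusters, with error $O(r)$. We also prove a counterpart for binary classifiers, which is a sum-product theorem for Boolean algebras, and one for stochastic encoders. None of the results assumes an architecture or a data distribution.

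## 1 Introduction

Should a good representation be compressed? The IB [1] says that it should keep few bits about the input. Invertible networks keep every bit and still generalize [2], which suggests that bits are the wrong thing to count.

Dubois, Kiela, Schwab and Vedantam [3] proposed to count only the information that a predictive family $\mathcal V$ can use [4]. They call a representation $\mathcal V$-minimal if decoders in $\mathcal V$ cannot predict arbitrary labelings of examples from the same class. Their aim is a representation on which empirical risk minimizers (ERMs) generalize however complex the decoder is. They prove that DIB becomes IB for the universal family $\mathcal U$, and they experiment with families smaller and larger than the one that is finally used.

This leaves the range between $\mathcal V$ and $\mathcal U$ unexplained. Decodable information could conceivably stay flat over a long range of decoder sizes, on a representation that is not compressed in any Shannon sense. Such a representation would tolerate large decoders and an imprecise choice of $\mathcal V$. Known memorization bounds do not settle the matter. They concern particular architectures, usually on inputs in general position, and a learned representation need not be in general position.

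We show that deterministic representations have no such plateau. Our main contributions are the following:

- We prove a growth law. Decodable information is almost linear in decoder size, or larger, until it reaches an IB limit (Theorem 1).
- We prove a rigidity theorem. If one enlargement of size seven adds little, then the decoders see a collapsed representation (Theorem 2).
- We prove the analogous statement for exact fits of binary labels (Theorem 3).
- For stochastic encoders, we show that the part of the decodable information that does not grow is reproduced by linear probes on a variational IB (VIB) encoder [5] (Theorem 4).

## 2 Problem Statement and Background

Notation and assumptions are collected in Appendices A and B. All proofs are in Appendix C.

### 2.1 Problem Set-Up: Alice May Enlarge Her Decoder

In the game of [3], Alice announces $\mathcal V$, Bob supplies an encoder $P_{Z|X}$, and Alice fits an ERM. We let Alice then combine several members of $\mathcal V$.

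The input $X$ is uniform on $n$ examples $\{1,\dots,n\}$, for instance those of one class. A family $\mathcal V$ is a closed set of real functions of $Z$ that is invariant under multiplication by real scalars. It need not be convex.

**Definition 1.** A *gate* is the sign of a sum of members of $\mathcal V$. A *gated ensemble* is a function
$$\sum_j f_j\prod_{s\in J_j}\gamma^s ,$$
where $f_j\in\mathcal V$ and $\gamma^1,\gamma^2,\dots$ are gates. Its *size* is $\sum_j|J_j|$ plus the number of members of $\mathcal V$ it uses. This includes the members inside gates, with each gate counted once. We write $\mathcal V_k$ for the gated ensembles of size at most $k$.

On a finite set, each member of $\mathcal V_k$ is a ReLU network with $O(k)$ units on top of at most $k$ decoders from $\mathcal V$. Our lower bounds therefore apply to any family containing these networks.

### 2.2 $\mathcal V$-Information About Random Labelings

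We use the regression form of $\mathcal V$-information [4]. A random labeling is a standard Gaussian vector $g\in\mathbb R^n$, and a decoder $f$ predicts the distribution $\mathcal N(f(z),1)$. Put
$$\|f\|^2=\sum_i\mathbb E[f(Z)^2\mid X=i],\qquad (Tg)(z)=\mathbb E[g_X\mid Z=z],$$
$$\|h\|_{\mathcal V}=\sup\{\langle h,f\rangle: f\in\mathcal V,\ \|f\|\le1\}.$$
Compared with the prior $\mathcal N(0,1)$, the decoder $f$ lowers the log loss by $(2\langle Tg,f\rangle-\|f\|^2)/2n$. Optimizing over $f$ and averaging over labelings gives the minimality term $K(\mathcal V)/2n$, where
$$K(\mathcal V)=\mathbb E\sup_{f\in\mathcal V}\big(2\langle Tg,f\rangle-\|f\|^2\big)=\mathbb E\|Tg\|_{\mathcal V}^2. \tag{1}$$
We call $K(\mathcal V)$ the *decodable information*.

For a deterministic encoder we identify $f$ with its vector of values on the examples. Then $\mathcal V\subseteq\mathbb R^n$ and we may take $T=I$. If $\mathcal V$ is a subspace, $K(\mathcal V)$ is its dimension.

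### 2.3 The Information Bottleneck Limit

Let $Z'$ be another representation of $X$, possibly stochastic. Its *resampling matrix* $S$ is defined by
$$(Sg)_i=\mathbb E\big[\,\mathbb E[g_X\mid Z']\ \big|\ X=i\,\big].$$
Thus $Sg$ is the average prediction of the best unrestricted decoder of $Z'$. By (1), the decodable information of $Z'$ for $\mathcal U$ is $\operatorname{tr}S$. Jensen's inequality relates it to Shannon's information:
$$I(X;Z')=\mathbb E\log\big(nP(X|Z')\big)\le\log\operatorname{tr}S. \tag{2}$$

**Definition 2.** For a deterministic encoder, $Z'$ *$\varepsilon$-explains* $\mathcal V$ if
$$\mathbb E\|g-Sg\|_{\mathcal V}^2\le\varepsilon K(\mathcal V).$$
The *IB limit* $N_\varepsilon(\mathcal V)$ is the infimum of $\operatorname{tr}S$ over all such $Z'$.

In words, after the prediction made from $Z'$ is subtracted, even a refitted decoder from $\mathcal V$ finds little left to decode.

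The limit can be exponentially larger than $K(\mathcal V)$. For linear probes on $Z=X\in\{\pm1\}^d$ we have $K(\mathcal V)=d$. By Cauchy–Schwarz, an $\varepsilon$-explaining $Z'$ satisfies $\sum_j\mathbb E\big[\mathbb E[X_j|Z']^2\big]\ge(1-\sqrt\varepsilon)d$. Pinsker's inequality and (2) then give $N_\varepsilon(\mathcal V)\ge e^{(1-\sqrt\varepsilon)d/2}$.

## 3 Methods

### 3.1 Decoder Size and Decodable Information

**Theorem 1 (Growth law).** There is an absolute constant $c>0$ such that for every deterministic encoder, every family $\mathcal V$, every $k\ge2$ and every $\varepsilon\in(0,1)$,
$$K(\mathcal V_k)\ \ge\ c\,\min\left\{\varepsilon^5\,\frac{k}{\log^3k}\,K(\mathcal V),\ \ \frac{\varepsilon^{3/2}}{\log(2n/\varepsilon)}\,N_\varepsilon(\mathcal V)\right\}.$$

Fix $\varepsilon$, and suppose that $K(\mathcal V_k)/K(\mathcal V)$ is below a small multiple of $k/\log^3k$. Then some $Z'$ that $\varepsilon$-explains $\mathcal V$ has
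$$I(X;Z')\le\log K(\mathcal V_k)+\log\log (3n)+O(1).$$
So $\mathcal V$-minimality that survives enlargement of the decoder implies Shannon compression of what the decoder sees.

Both terms of the minimum are needed. If $Z$ takes $m$ values, then $K(\mathcal V_k)\le m$ for all $k$. For linear probes in dimension $d$ and $k\le n$, the family $\mathcal V_k$ is a union of $n^{O(kd)}$ subspaces of dimension at most $kd$, so $K(\mathcal V_k)=O(kd\log n)$.

The theorem limits what Bob can achieve.

**Corollary 1.** Fix a deterministic encoder and Alice's $n$ training inputs. Suppose that training and test labels are $f^*(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $f^*\in\mathcal V$. For every ERM over $\mathcal V_{k+1}$, the expected gap between test and training squared error is at least $\sigma^2/n$ times the right side of Theorem 1.

### 3.2 Rigidity and Collapse

Theorem 1 concerns large $k$. When growth nearly stops, a constant $k$ gives a much finer description.

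A *collapsed family* is the span of $m$ nonnegative unit vectors $v_1,\dots,v_m\in\mathbb R^n$ with disjoint supports, which we call clusters. It consists of the linear probes of a representation that places each cluster on its own ray and all other examples at the origin. The picture resembles neural collapse [6]. Gating a collapsed family produces nothing new. We show that this is the only way for growth to stop.

**Theorem 2 (Rigidity).** Let the encoder be deterministic, let $r=K(\mathcal V_7)-K(\mathcal V)$, and let $f_g\in\mathcal V$ be the ERM for the labeling $g$. There is a collapsed family with $m$ clusters and orthogonal projection $P$ such that, for an absolute constant $C$:

- **Count.** $|m-K(\mathcal V)|\le Cr$.
- **Fit.** $\mathbb E\|f_g-Pg\|^2\le Cr$ and $\mathbb E\|g-Pg\|_{\mathcal V}^2\le Cr$.
- **Decisions.** Every $f\in\mathcal V$ satisfies $\sum_{a=1}^m p_a(1-p_a)\le Cr$, where $p_a=\sum_{i:f_i\ge0}v_a(i)^2$.

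The last item says that no classifier from $\mathcal V$ substantially splits more than $O(r)$ clusters. On the other clusters, its decision is essentially a function of the cluster index. The constant $C$ does not depend on $n$, on $\mathcal V$, or on the dimension of $Z$.

### 3.3 Binary Labels

Let $\mathcal F\subseteq\mathbb F_2^n$ be the set of labelings that a family of binary classifiers realizes. A uniform labeling can be fitted exactly, as in the test of [7], with probability $|\mathcal F|/2^n$. The natural capacity is therefore $\log_2|\mathcal F|$ [8]. We enlarge the family by one AND and one XOR:
$$\mathcal F^+=\{f+f'f'' : f,f',f''\in\mathcal F\}.$$

**Theorem 3 (Sum-product theorem for classifiers).** Let $\mathcal F$ be nonempty and let $r=\log_2|\mathcal F^+|-\log_2|\mathcal F|$. There is a partition of the examples into $m$ cells such that, for an absolute constant $C$:

- $\big|m-\log_2|\mathcal F|\big|\le C(r+1)$;
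- every $f\in\mathcal F$ is the XOR of a function of the cell with one of at most $2^{C(r+1)}$ fixed labelings.

### 3.4 Stochastic Encoders and VIB

The *VIB rate* of a Gaussian encoder $\mathcal N(\mu(i),I)$ is its average KL divergence from $\mathcal N(0,I)$, namely $\frac1{2n}\sum_i\|\mu(i)\|^2$. It bounds the encoder's Shannon information [5]. Dubois et al. remark that the relation between VIB and $\mathcal V$-minimality is unclear. The next result gives one such relation.

**Theorem 4.** For every encoder, every $\mathcal V$ and every $k\ge2$, there is a Gaussian encoder with VIB rate at most $K(\mathcal V_k)/2$ and the following property. Each $f\in\mathcal V$ has a linear probe $a_f$ with $\|a_f\|^2=\mathbb Ef(Z)^2$, and the errors $\delta_f(i)=\mathbb E[f(Z)\mid X=i]-\langle a_f,\mu(i)\rangle$ satisfy
$$\mathbb E\sup_{f\in\mathcal V,\ \|f\|\le1}\langle g,\delta_f\rangle^2\le C\,\frac{\log^2k}{k}\,K(\mathcal V_k).$$

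With $\mu=0$ the left side equals $K(\mathcal V)$. So whenever growth is well below $k/\log^2k$, the Gaussian encoder accounts for almost all of the decodable information.

## 4 Other Related Work

**Bottlenecks and random labels.** The closest earlier result is the recoverability property of [3], which treats exact minimality at $\mathcal V=\mathcal U$. Later work characterizes optimal encoders for invariant tasks [9] and uses random-label heads to measure memorization [10]. Neither gives a growth law for general families.

**Capacity and model size.** Near-linear memorization capacity is known for specific networks on well-spread inputs [8, 11, 12], and has been measured in language models [13]. For majority votes over a VC class there are upper bounds, with matching lower bounds for suitably chosen classes [14, 15]. Theorem 1 is a lower bound for every family on every point set, and it identifies the obstruction to growth.

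**Approximate algebras.** Exact relatives of Theorem 2 are the characterizations of conditional expectations by Douglas and Andô [16, 17]. Kitaev [18] proves stability of approximate operator algebras under operator-norm hypotheses. Our hypothesis is one scalar inequality for an arbitrary cone. Tao's sum-product theorem [19] treats sets with few zero divisors, whereas almost every element of $\mathbb F_2^n$ is one. Theorem 3 is a short deduction from three substantial results [20–23].

**Borrowed tools.** Lemma 2 uses Pisier's filter for the linear part of a function [24] and Maurey's sampling argument [25]. The duality step in Theorem 4 is standard in the local theory of Banach spaces. Lemma 3 uses random-hyperplane rounding [26].

## 5 Conclusion and Future Work

For deterministic encoders, DIB and IB are linked well before the decoder becomes universal. Bob can restrain a small decoder without compressing. The decodable information then grows almost in proportion to the decoder's size, until it reaches the IB limit.

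Our results concern the ability to fit noise. They do not say that a regularized learner needs a compressed representation in order to generalize. Theorems 1, 2 and 4 use Gaussian labels, and we have not proved the same bounds for the categorical log loss of [3]. We also do not know the optimal powers of $\varepsilon$ and $\log k$.

## Broader Impact

This work is theoretical. It advises caution when a weak probe is used to argue that a representation has forgotten individual examples, since a modestly larger probe may recover much more.

## References

[1] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[2] J.-H. Jacobsen, A. Smeulders, E. Oyallon. i-RevNet: deep invertible networks. ICLR, 2018.

[3] Y. Dubois, D. Kiela, D. J. Schwab, R. Vedantam. Learning optimal representations with the decodable information bottleneck. NeurIPS, 2020.

[4] Y. Xu, S. Zhao, J. Song, R. Stewart, S. Ermon. A theory of usable information under computational constraints. ICLR, 2020.

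[5] A. Alemi, I. Fischer, J. Dillon, K. Murphy. Deep variational information bottleneck. ICLR, 2017.

[6] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[7] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

[8] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[9] Y. Dubois, T. Hashimoto, S. Ermon, P. Liang. Improving self-supervised learning by characterizing idealized representations. NeurIPS, 2022.

[10] M. Becker, J. Konrad, L. Garcia Rodriguez, B. Risse. Random label prediction heads for studying memorization in deep neural networks. arXiv:2607.11541.

[11] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.

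[12] R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. SIAM J. Math. Data Sci., 2020.

[13] J. Morris et al. How much do language models memorize? arXiv:2505.24832.

[14] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC, 2021.

[15] A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.

[16] R. Douglas. Contractive projections on an $L_1$ space. Pacific J. Math., 1965.

[17] T. Andô. Contractive projections in $L_p$ spaces. Pacific J. Math., 1966.

[18] A. Kitaev. Almost-idempotent quantum channels and approximate C*-algebras. arXiv:2405.02434.

[19] T. Tao. The sum-product phenomenon in arbitrary rings. Contrib. Discrete Math., 2009.

[20] W. T. Gowers, B. Green, F. Manners, T. Tao. On a conjecture of Marton. Ann. of Math., 2025.

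[21] K. Adiprasito, D. Kazhdan, T. Ziegler. On the Schmidt and analytic ranks for trilinear forms. arXiv:2102.03659.

[22] A. Lampert. Slice rank and analytic rank for trilinear forms. arXiv:2404.19704.

[23] D. Mirandola, G. Zémor. Critical pairs for the product Singleton bound. IEEE Trans. Inform. Theory, 2015.

[24] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[25] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[26] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.

## A Notation

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product. A contraction is a matrix with operator norm $\|\cdot\|_{\rm op}\le1$. PSD means symmetric positive semidefinite. We set $\operatorname{sgn}0=1$, $K=K(\mathcal V)$ and $K_k=K(\mathcal V_k)$. The vector $\xi$ is a standard Gaussian independent of $g$. All constants, including those in $O(\cdot)$, are absolute.

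## B Assumptions

**Finite sample spaces.** As in [3], $X$ and $Z$ take finitely many values. So does $Z'$ in Definition 2.

**Families.** $\mathcal V$ is closed, nonzero, and invariant under real scaling. Nearest points in $\mathcal V$ therefore exist and can be chosen measurably. A nearest point $f_h$ to $h$ satisfies
$$\langle h,f_h\rangle=\|f_h\|^2=\|h\|_{\mathcal V}^2 .$$
For deterministic encoders, $K\ge1$.

## C Theoretical Results and Proofs

### C.1 Background

Each $\mathcal V_k$ is invariant under scaling. By (1), every random $G\in\mathcal V_k$ jointly distributed with $g$ satisfies
$$K_k\ge\mathbb E\big[2\langle Tg,G\rangle-\|G\|^2\big],\qquad K_k\ge\frac{(\mathbb E\langle Tg,G\rangle)^2}{\mathbb E\|G\|^2}. \tag{3}$$
The second inequality follows from the first by rescaling $G$.

Our main object is the set of linear parts of randomized decoders:
$$\mathcal M=\big\{\mathbb E[Fg^\top]:\ F\in\mathcal V\text{ jointly distributed with }g,\ \mathbb E\|F\|^2\le K\big\}.$$

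**Lemma 1.** The set $\mathcal M$ is convex. Every $M\in\mathcal M$ has $\|M\|^2\le K$, and $MB\in\mathcal M$ for every contraction $B$. For every linear map $A$,
$$\sup_{M\in\mathcal M}\langle A,M\rangle=\sqrt{K\,\mathbb E\|Ag\|_{\mathcal V}^2}. \tag{4}$$
In particular, for a deterministic encoder, $\operatorname{tr}M\le K$ on $\mathcal M$.

*Proof.* Mixing two decoders gives convexity, and Bessel's inequality gives the norm bound.

Given $B$, let $g'=Bg+(I-BB^\top)^{1/2}\xi$, and run the decoder on the standard Gaussian $g'$. Since $\mathbb E[g|g']=B^\top g'$, its linear part in $g$ is $MB$.

Finally, $\langle A,M\rangle=\mathbb E\langle Ag,F\rangle\le\mathbb E\|Ag\|_{\mathcal V}\|F\|$. Cauchy–Schwarz gives "$\le$" in (4), and a constant multiple of $f_{Ag}$ gives equality. ∎

For a deterministic encoder and fixed gates $\gamma=(\gamma^1,\dots,\gamma^t)$, let $M^\gamma$ be $M$ with entry $(i,j)$ set to zero whenever some gate separates $i$ from $j$. For stochastic encoders we use only $t=0$, where $M^\gamma=M$.

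**Lemma 2 (Ensembles implement linear maps).** Let $M\in\mathcal M$ and $q\ge2$. There is a random sum $G$ of $O(q\log^2q)$ terms, each a member of $\mathcal V$ times a product of some of the gates, such that
$$\mathbb E[Gg^\top]=M^\gamma,\qquad\mathbb E\|G-M^\gamma g\|^2\le2K/q.$$
If $G$ has size at most $k$, then
$$K_k\ge\frac{\langle T,M^\gamma\rangle^2}{\|M^\gamma\|^2+2K/q}. \tag{5}$$

*Proof.* Choose a positive integer $L=O(\log q)$ with $L^24^{-L}\le1/q$. Bernstein's inequality gives $|p'(0)|\le2L\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $L$. By Hahn–Banach, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation $\|\nu\|\le2L$, with $\int p\,d\nu=p'(0)$ for all these polynomials. Its moments $\nu_j=\int\rho^jd\nu$ satisfy $\nu_1=1$. They vanish for the other $j\le L$, and $|\nu_j|\le L2^{-L}$ for $j>L$.

Let $F$ realize $M$, and expand $\mathbb E[F|g]=\sum_j\psi_j(g)$ by Hermite degree. Then $\psi_1(g)=Mg$ and $\sum_j\mathbb E\|\psi_j\|^2\le K$.

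Define $\tilde F(g)\in\mathcal V$ as follows. Draw $\rho$ from $|\nu|/\|\nu\|$, run $F$ on $\rho g+\sqrt{1-\rho^2}\,\xi$, and multiply the result by $\|\nu\|$ times the sign of $\nu$ at $\rho$. Then $\mathbb E[\tilde F|g]=\sum_j\nu_j\psi_j(g)$. So $\tilde F$ has linear part $M$, and
$$\mathbb E\big\|\mathbb E[\tilde F|g]-Mg\big\|^2\le K/q,\qquad\mathbb E\|\tilde F\|^2\le4L^2K.$$

Let $D$ be the diagonal sign matrix given by the product of a uniformly random subset of the gates. Then $\mathbb E[DMD]=M^\gamma$, and $Dg$ is standard Gaussian for each $D$. Hence $D\tilde F(Dg)$ has linear part $M^\gamma$. By Jensen's inequality it satisfies the two bounds above with $M^\gamma$ in place of $M$.

Let $G$ be the average of $\lceil4L^2q\rceil$ copies of $D\tilde F(Dg)$ that are independent given $g$. Its squared bias and its variance are each at most $K/q$. The error $G-M^\gamma g$ is uncorrelated with $g$, so $\mathbb E\|G\|^2\le\|M^\gamma\|^2+2K/q$. Now (5) follows from (3). ∎

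**Lemma 3 (Gates measure angles).** Let $\Phi$ be a matrix with rows $\phi_i$, and give index $i$ the mass $\ell_i=\|\phi_i\|^2$. Let $h$ be a random vector with $\mathbb E\|h-\Phi g\|^2\le\eta$, and let $\theta\in(0,1)$. There is a set of *accurate* indices, whose complement has mass at most $\eta/\theta^3$, such that all accurate $i,j$ satisfy
$$\big|\Pr[\operatorname{sgn}h_i\ne\operatorname{sgn}h_j]-\angle(\phi_i,\phi_j)/\pi\big|\le4\theta.$$

*Proof.* Call $i$ accurate if $\ell_i>0$ and $\mathbb E(h_i-\langle\phi_i,g\rangle)^2\le\theta^3\ell_i$. The bound on the remaining mass is immediate.

If $h_i$ and $\langle\phi_i,g\rangle$ have different signs, then either $|\langle\phi_i,g\rangle|\le\theta\sqrt{\ell_i}$ or their difference exceeds $\theta\sqrt{\ell_i}$. For accurate $i$, each event has probability at most $\theta$. Finally, $\langle\phi_i,g\rangle$ and $\langle\phi_j,g\rangle$ have different signs with probability $\angle(\phi_i,\phi_j)/\pi$. ∎

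### C.2 The Growth Law

#### C.2.1 Proof Intuition

1. A PSD matrix $H\in\mathcal M$ is a kernel on the examples. By (5), ensembles decode about $(\operatorname{tr}H)^2/\|H\|^2$, as far as their size allows.
2. Gates delete off-diagonal entries of $H$ and preserve its trace, so they increase this ratio.
3. Ensembles can compute random hyperplanes in the feature space of $H$. These gates delete the entries between examples with different directions.
4. If the ratio still fails to grow, most of the mass lies near a few directions, which gives a quantizer.
5. The minimax theorem gives one randomized quantizer for all of $\mathcal M$.

#### C.2.2 Formal Proof of Theorem 1

Let $\varepsilon\le\frac12$ and $\theta=\sqrt\varepsilon$. Put $q=c_0\varepsilon^3k/\log^3k$ for a small constant $c_0$. If $q<2$, the first bound of the theorem follows from $K_k\ge K$. It also follows if $K_k\ge\varepsilon^2qK/6$. So assume
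$$q\ge2,\qquad K_k<\varepsilon^2qK/6. \tag{6}$$

Put $q'=2q/(\varepsilon\theta^3)\le k$ and $t=\lceil\theta^{-1}\log q\rceil$. Each ensemble used in (5) below has $O(q\log^2q)$ terms and at most $t$ gates, each made of $O(q'\log^2q')$ members. Its size is $O(q\varepsilon^{-3}\log^3k)$, which is at most $k$ when $c_0$ is small.

In Steps 1–4, fix a PSD matrix $H\in\mathcal M$.

**Step 1: small eigenvalues.** Write $H=H_0+H_1$, where $H_0$ contains the eigenvalues below $1/q$. Both parts lie in $\mathcal M$ by Lemma 1, and $\|H_0\|^2\le K/q$. With no gates, (5) gives $K_k\ge q(\operatorname{tr}H_0)^2/3K$. By (6), $\operatorname{tr}H_0\le\varepsilon K$.

**Step 2: gates.** Let $\Phi=H_1^{1/2}$, with rows $\phi_i$ and masses $\ell_i=(H_1)_{ii}$. The total mass is at most $K$. The matrix $\Phi/\sqrt q$ is $H$ times a contraction, so it lies in $\mathcal M$.

Apply Lemma 2 to this matrix with parameter $q'$ and no gates, and rescale. We obtain a sum $h$ of $O(q'\log^2q')$ members of $\mathcal V$ with
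$$\mathbb E\|h-\Phi g\|^2\le\varepsilon\theta^3K.$$
By Lemma 3, the inaccurate indices have mass at most $\varepsilon K$. On all indices, define the pseudometric
$$d(i,j)=\Pr[\operatorname{sgn}h_i\ne\operatorname{sgn}h_j].$$

**Step 3: most mass has a heavy neighborhood.** Put $N=4K_k/\varepsilon$. Call $j$ *light* if the $d$-ball of radius $\theta$ around $j$ has mass at most $K/N$, and *heavy* otherwise. Let $\lambda$ be the total mass of the light indices. Let $M\in\mathcal M$ be $H_1$ with its heavy columns set to zero.

Draw $t$ independent copies of $\operatorname{sgn}h$ as gates. Since $(H_1)_{ij}^2\le\ell_i\ell_j$ and $\|H_1\|^2\le K$,
$$\mathbb E\|M^\gamma\|^2=\sum_{j\text{ light}}\sum_i(1-d(i,j))^t(H_1)_{ij}^2\le\frac{\lambda K}N+\frac Kq.$$
The first term bounds the pairs with $d(i,j)\le\theta$, and the second bounds the rest.

Fix gates that achieve this bound. Since $\operatorname{tr}M^\gamma=\lambda$, inequality (5) gives $K_k\ge\lambda^2/(\lambda K/N+3K/q)$. If $\lambda\ge\varepsilon K$, then by (6)
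$$\frac1{K_k}\le\frac1{\varepsilon N}+\frac3{\varepsilon^2qK}<\frac1{4K_k}+\frac1{2K_k},$$
which is impossible. So $\lambda<\varepsilon K$.

**Step 4: quantization.** Choose a maximal set of heavy centers at pairwise distance greater than $2\theta$. Their balls of radius $\theta$ are disjoint, and each has mass greater than $K/N$. So there are at most $N$ centers. Assign each heavy index to a center within distance $2\theta$.

Put into one discarded cell all indices that are light, inaccurate, or have $\ell_i<\varepsilon K/n$. This cell has mass at most $3\varepsilon K$.

Split the remaining indices at each center by length, so that the values $\|\phi_i\|$ within a cell differ by a factor of at most $1+\theta$. Since $\varepsilon K/n\le\ell_i\le K$, the total number of cells is at most
$$N'=O\big(K_k\,\varepsilon^{-3/2}\log(2n/\varepsilon)\big).$$
This bound does not depend on $H$.

Two indices in the same retained cell have $d(i,j)\le4\theta$. By Lemma 3 their angle is at most $8\pi\theta$, and hence $\|\phi_i-\phi_j\|\le27\theta\|\phi_i\|$.

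Let $P$ be the orthogonal projection that averages over cells. Compare $\Phi$ with the matrix whose rows equal a representative on each retained cell and zero on the discarded cell. This gives $\|(I-P)\Phi\|^2\le(729+3)\varepsilon K$. With Step 1 and $C_1=733$,
$$\operatorname{tr}\big((I-P)H\big)\le C_1\varepsilon K. \tag{7}$$

**Step 5: one representation for all decoders.** Take any $M\in\mathcal M$, and write $M=HU$ with $H$ PSD and $U$ orthogonal. Then $H=MU^\top\in\mathcal M$. The projection in (7) satisfies
$$\langle I-P,M\rangle\le\|(I-P)H^{1/2}\|\,\|H^{1/2}U\|\le\sqrt{C_1\varepsilon}\,K.$$

The set $\mathcal M$ is convex, and there are finitely many partitions with at most $N'$ cells. By the minimax theorem, there is a random such partition for which $S=\mathbb EP$ satisfies $\langle I-S,M\rangle\le\sqrt{C_1\varepsilon}K$ for every $M\in\mathcal M$. By (4),
$$\mathbb E\|g-Sg\|_{\mathcal V}^2\le C_1\varepsilon K.$$

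Let $Z'$ consist of this random partition, drawn independently of $X$, together with the cell containing $X$. Its resampling matrix is $S$, and $\operatorname{tr}S\le N'$. Hence $N_{C_1\varepsilon}(\mathcal V)\le N'$. Replacing $\varepsilon$ by $\varepsilon/C_1$ proves the theorem. ∎

*Proof of Corollary 1.* We have $f^*+\mathcal V_k\subseteq\mathcal V_{k+1}$. So the training error of an ERM is at most $\sigma^2(\|g\|^2-\|g\|_{\mathcal V_k}^2)/n$, whose expectation is $\sigma^2-\sigma^2K_k/n$. Every predictor has test error at least $\sigma^2$. ∎

### C.3 Rigidity

We prove Theorem 2 by showing that the ERM is almost linear, then almost a projection, and finally almost block diagonal.

The nearest point $f_g$ is unique for almost every $g$, and it is odd in $g$. Let $M=\mathbb E[f_gg^\top]$. Then $M\in\mathcal M$ and $\operatorname{tr}M=K$. Lemma 1 gives $\operatorname{tr}(MU)\le\operatorname{tr}M$ for every orthogonal $U$, so $M$ is PSD. Put
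$$R(g)=f_g-Mg,\qquad e=\mathbb E\|R\|^2=K-\|M\|^2.$$
The function $R$ has only Hermite degrees $3$ and higher.

**Step 1: the ERM is almost linear.** Let $g_\pm=(g\pm\xi)/\sqrt2$, which are independent, and let $R'=(R(g_+)+R(g_-))/\sqrt2$. Then $\mathbb E\|R'\|^2=e$ and
$$\mathbb E\langle R(g),R'\rangle\le\sqrt2\cdot2^{-3/2}e=e/2.$$
The ensemble
$$G=\tfrac12f_g+\tfrac1{2\sqrt2}(f_{g_+}+f_{g_-})=Mg+\tfrac12(R+R')$$
has $\mathbb E\langle g,G\rangle=K$ and $\mathbb E\|G\|^2\le\|M\|^2+3e/4=K-e/4$. By (3), $K+r\ge K+e/4$. So $e\le4r$.

**Step 2: it is almost a projection.** For a contraction $B$, now put $g_\pm=Bg\pm(I-BB^\top)^{1/2}\xi$. Then $(f_{g_+}+f_{g_-})/2$ equals $MBg$ plus an error that is uncorrelated with $g$ and has mean square at most $e$.

Let $\Gamma=\operatorname{diag}(\operatorname{sgn}f)$ for some $f\in\mathcal V$. After rescaling, any map $A=MB_1+\Gamma MB_2$ is implemented in this way by four members, one more member for the gate, and two multiplications. The size is seven, so (3) gives
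$$2\operatorname{tr}A-\|A\|^2\le K+r+\big(\|B_1\|_{\rm op}+\|B_2\|_{\rm op}\big)^2e. \tag{8}$$

Let $\lambda$ range over the eigenvalues of $M$, and note that $\sum(2\lambda-\lambda^2)=K+e$. Apply (8) with $B_2=0$, choosing $B_1$ so that $A$ has eigenvalues $\min(2\lambda,1)$ and $\|B_1\|_{\rm op}\le2$. Subtracting the preceding identity gives
$$\sum_{\lambda\ge1/2}(1-\lambda)^2+\sum_{\lambda<1/2}(2\lambda-3\lambda^2)\le r+3e\le13r.$$
In the second sum, $2\lambda-3\lambda^2\ge\lambda/2\ge\lambda^2$.

Let $\Pi$ be the spectral projection of $M$ onto eigenvalues at least $\frac12$, and let $d$ be its rank. Then $\|M-\Pi\|^2\le13r$, and
$$K+e-d=\sum_{\lambda<1/2}(2\lambda-\lambda^2)-\sum_{\lambda\ge1/2}(1-\lambda)^2.$$
It follows that
$$\mathbb E\|f_g-\Pi g\|^2\le17r,\qquad|K-d|\le52r. \tag{9}$$
Moreover, $\Pi=MB_0$ for some $B_0$ with $\|B_0\|_{\rm op}\le2$.

**Step 3: gates barely cut $\Pi$.** Let $Q=(I-\Pi)\Gamma\Pi$ and
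$$A=\Pi+QQ^\top=\Pi(I-\Gamma\Pi Q^\top)+\Gamma\Pi Q^\top.$$
This has the form required in (8), with $\|B_1\|_{\rm op}\le4$ and $\|B_2\|_{\rm op}\le2$. Since $Q$ is a contraction and $\Pi Q=0$,
$$2\operatorname{tr}A-\|A\|^2=d+2\|Q\|^2-\|QQ^\top\|^2\ge d+\|Q\|^2.$$
By (8) and (9), $\|Q\|^2=O(r)$. Also $\|Q\|^2=d-\operatorname{tr}(\Pi\Gamma\Pi\Gamma)=\sum_{ij}\Pi_{ij}^2(1-\Gamma_{ii}\Gamma_{jj})$. Therefore
$$\sum_{ij}\Pi_{ij}^2\,\mathbb 1[\operatorname{sgn}f_i\ne\operatorname{sgn}f_j]=O(r)\qquad\text{for every }f\in\mathcal V. \tag{10}$$

**Step 4: clusters.** Give index $i$ the mass $\ell_i=\Pi_{ii}$, and ignore indices of mass zero. Let $\theta_{ij}$ be the angle between rows $i$ and $j$ of $\Pi$. Since $\Pi^2=\Pi$,
$$\Pi_{ij}=\sqrt{\ell_i\ell_j}\cos\theta_{ij},\qquad\sum_j\Pi_{ij}^2=\ell_i,\qquad\sum_j\ell_j\cos^2\theta_{ij}=1. \tag{11}$$

Apply Lemma 3 with $\Phi=\Pi$, $h=f_g$ and $\theta=1/250$. By (9), the inaccurate indices have mass $O(r)$. So the pairs involving one of them contribute $O(r)$ to $\sum\Pi_{ij}^2$. An accurate pair with $\theta_{ij}>0.1$ is separated by $\operatorname{sgn}f_g$ with probability at least $0.01$. Averaging (10) over $f=f_g$ gives
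$$\sum_{\theta_{ij}>0.1}\Pi_{ij}^2=O(r). \tag{12}$$

Call $i$ *core* if $\sum_{j:\theta_{ij}>0.1}\ell_j\cos^2\theta_{ij}\le0.1$. By (12), the other indices have mass $O(r)$. By (11), the ball of angle $0.1$ around a core index has mass at least $0.9$.

Two core indices $i,j$ cannot have $0.2<\theta_{ij}\le1$. Otherwise the ball around $j$ would contribute at least $0.9\cos^2(1.1)>0.1$ to the sum for $i$. Hence $\theta_{ij}\le0.2$ is an equivalence relation on core indices. By (11), each class has mass at most $1/\cos^2(0.2)<4/3$.

**Step 5: rounding.** Let $\Pi'$ keep the entries of $\Pi$ within classes and set the others to zero. By (12) and the bound on non-core mass, $\|\Pi-\Pi'\|^2=O(r)$. The eigenvalues $\mu$ of $\Pi'$ lie in $[0,1]$, and
$$\sum\mu(1-\mu)=\operatorname{tr}\Pi'-\|\Pi'\|^2\le d-\|\Pi'\|^2=\|\Pi-\Pi'\|^2.$$

Let $P$ be the spectral projection of $\Pi'$ onto eigenvalues above $2/3$. Then $\|P-\Pi'\|^2\le2\sum\mu(1-\mu)$, and so $\|P-\Pi\|^2=O(r)$.

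Each block of $\Pi'$ has trace below $4/3$, so it contributes at most one eigenvector to $P$. Its entries are positive, so by Perron–Frobenius this eigenvector can be taken nonnegative. Thus $P$ projects onto a collapsed family.

It remains to check the three claims.

- *Count.* We have $|m-d|\le m+d-2\operatorname{tr}(P\Pi)=\|P-\Pi\|^2$. Now use (9).
- *Fit.* The first bound follows from (9). Adding to $f_g$ the best fit of the residual $g-f_g$ shows that $\mathbb E\|g-f_g\|_{\mathcal V}^2\le r$. The second bound then follows from $\|g-Pg\|_{\mathcal V}\le\|g-f_g\|_{\mathcal V}+\|f_g-Pg\|$.
- *Decisions.* Since $P_{ij}^2\le2\Pi_{ij}^2+2(P-\Pi)_{ij}^2$, estimate (10) also holds for $P$. Its left side is then $2\sum_ap_a(1-p_a)$. ∎

### C.4 Binary Labels

We use three known results.

- **Polynomial Freiman–Ruzsa [20].** If $A\subseteq\mathbb F_2^n$ is nonempty and $|A+A|\le\kappa|A|$, then $A$ is covered by at most $2\kappa^{12}$ cosets of a subspace of cardinality at most $|A|$.
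- **Bias and slice rank [21, 22].** If a trilinear form $\tau$ over $\mathbb F_2$ has $\mathbb E(-1)^{\tau}\ge2^{-b}$, then it vanishes on a product of three subspaces of total codimension $O(b+1)$.
- **Kneser's theorem for codes [23].** Let $U\subseteq\mathbb F_2^n$ be a nonzero subspace, and let $U^2$ be the span of its coordinatewise products. The algebra $\mathcal A=\{a:aU^2\subseteq U^2\}$ has dimension at least $2\dim U-\dim U^2$.

*Proof of Theorem 3.* Since $f\cdot f=f$, we have $|\mathcal F+\mathcal F|\le2^r|\mathcal F|$. So $\mathcal F$ is covered by at most $2^{12r+1}$ cosets of a subspace $W_0$ with $|W_0|\le|\mathcal F|$.

Let $W$ be spanned by $W_0$, the all-ones vector, and the coset containing the most members of $\mathcal F$. Then $\big|\dim W-\log_2|\mathcal F|\big|=O(r+1)$. The set $\mathcal F'=\mathcal F\cap W$ satisfies
$$|\mathcal F'|\ge2^{-12r-1}|\mathcal F|\ge2^{-12r-3}|W|.$$

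Products $f'f''$ in different cosets of $W$ give disjoint translates of $\mathcal F'$ inside $\mathcal F^+$. So these products meet at most $2^{13r+1}$ cosets. For independent uniform $u,v\in W$, some coset therefore contains $uv$ with probability at least $2^{-37r-7}$.

For fixed $u$, the map $v\mapsto uv\bmod W$ is linear, so zero is a most likely value. Hence $\Pr[uv\in W]\ge2^{-37r-7}$.

This probability equals $\mathbb E(-1)^{\tau}$ for the form $\tau(u,v,w)=\sum_iu_iv_iw_i$ on $W\times W\times W^\perp$. So for some $s=O(r+1)$ there are subspaces $W_1,W_2\subseteq W$ of total codimension at most $s$, and a subspace $D\supseteq W$ with $\dim D\le\dim W+s$, such that $W_1W_2\subseteq D$.

Let $U$ be spanned by $W_1\cap W_2$ and the all-ones vector. Then $U^2\subseteq D$, and Kneser's theorem gives $\dim\mathcal A\ge\dim W-3s$. Since $U^2$ contains the all-ones vector, $\mathcal A\subseteq U^2\subseteq D$.

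Thus $\big|\dim\mathcal A-\log_2|\mathcal F|\big|=O(r+1)$, and $\mathcal F$ is covered by at most $2^{12r+1+4s}$ cosets of $\mathcal A$. Finally, a unital subalgebra of $\mathbb F_2^n$ consists of all functions that are constant on the cells of some partition. ∎

### C.5 Stochastic Encoders

*Proof of Theorem 4.* Put $q=c_0k/\log^2k$, with $c_0$ small enough that the ensemble in Lemma 2, without gates, has size at most $k$. If $q<2$ or $K=0$, take $\mu=0$. Otherwise (5) gives, for every $M\in\mathcal M$,
$$\langle T,M\rangle-\sqrt{K_k}\,\|M\|\le\sqrt{2KK_k/q}.$$
The left side is the minimum of $\langle T-B,M\rangle$ over the ball $\|B\|^2\le K_k$. By the minimax theorem, one $B$ in this ball works for all $M\in\mathcal M$. By (4),
$$\mathbb E\|(T-B)g\|_{\mathcal V}^2\le2K_k/q.$$

Identify the functions of $Z$, under the norm of Section 2.2, with a Euclidean space. Let $\mu(i)$ be $\sqrt n$ times the $i$-th column of $B$, and let $a_f=f/\sqrt n$. The VIB rate is $\|B\|^2/2\le K_k/2$, and $\|a_f\|^2=\mathbb Ef(Z)^2$. Finally $\langle g,\delta_f\rangle=\langle(T-B)g,f\rangle$, which gives the claimed bound. ∎
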